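# A Short Proof of Asymptotic Normality for the Debiased Robust Lasso under Errors in Group Membership Specifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** In quantitative group testing, the status of $p$ samples is inferred from $n<p$ pooled measurements, a few of which may come from wrongly prepared pools. Banerjee, Srivastava, Saunderson and Rajwade proposed the Optimal Debiased Robust Lasso Test (ODrlt) for this setting. Their main theorem asserts asymptotic normality of two debiased estimates, one of the signal and one of the pooling errors. We give a short, self-contained analysis based on a single weighted $\ell_1$ bound, which follows directly from the Lasso optimality conditions. No restricted eigenvalue condition or singular value estimate is needed. The assertion about the signal is proved in full, under weaker hypotheses and with an explicit remainder. The assertion about the pooling errors is false as printed. We prove that it holds at a pool exactly when the error in that pool is negligible relative to the noise, which includes the null hypothesis of the test. We also give a simpler estimate for which it holds at every pool.

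## I. Introduction

Group testing, introduced by Dorfman [1], saves tests by measuring mixtures of samples. In its quantitative form, each measurement is a noisy linear function of a sparse vector $\beta^*\in\mathbb R^p$, whose non-zero entries mark the defective samples.

**Problem Motivation:** If the wrong samples are mixed into a pool, its measurement becomes an outlier. Banerjee, Srivastava, Saunderson and Rajwade [2] collect these outliers in a sparse vector $\delta^*$, estimate $(\beta^*,\delta^*)$ by the robust Lasso, and debias both estimates using an optimized weight matrix $W$. Their main result, Theorem 4 of [2] ("ODrlt-Distribution"), states that the standardized errors of both estimates are asymptotically $\mathcal N(0,1)$.

Their proof has several stages. It verifies an extended restricted eigenvalue condition by a block decomposition and singular value bounds for submatrices. It then applies the error bound of Nguyen and Tran [3], controls $W$ through the smallest singular value theorem of Rudelson and Vershynin [4], and bounds the variances from both sides. We show that an elementary argument can replace all of these stages.

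**Related Work:** Lasso debiasing is due to [5], [6], [7]. Beyhum [8] obtains asymptotic normality in the presence of outliers for a different, two-step estimator.

Our treatment of the robust Lasso adapts Lounici's sup-norm analysis under mutual coherence [9]. His argument passes through a restricted eigenvalue, whereas we close the estimate directly in the sup-norm, in the spirit of the cone invertibility factors of Ye and Zhang [10]. Coherence of a concatenated dictionary was used for sparsely corrupted signals in [11].

The observation that the optimal weight matrix has a closed form belongs to the authors of [2]. They made it for the ordinary Lasso in [12], and for the robust Lasso with centered Bernoulli designs in [13, Theorem 2]. Our Lemma 2 is the Rademacher counterpart. The paper [13] uses the closed form to speed up computation and takes the distribution of the test statistic from [2]. Our Lemma 1 repeats the Hoeffding calculations of [2, Lemma 5]. We prove both lemmas in full.

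**Overview of contributions:**

1. We show that one weighted $\ell_1$ norm of the robust Lasso error controls the remainders in both debiased estimates, and we bound this norm in a few lines.
2. We deduce Result (1) of [2, Theorem 4], on $\beta^*$, with its hypothesis $n\log n=o(p)$ relaxed to $n<p$.
3. Result (2) of that theorem, on $\delta^*$, cannot be proved as printed, because a single bit-flip refutes it. We prove it in every case in which it is true, and give a replacement that is valid at every pool.

**Notations:** We write $[n]=\{1,\dots,n\}$. The rows and columns of a matrix $A$ are $a_{i.}$ and $a_{.j}$, its largest absolute entry is $|A|_\infty$, and its Frobenius norm is $\|A\|_F$. Logarithms are natural. The symbols $o_P$ and $O_P$ have their usual meaning, and $\xrightarrow{\mathcal L}$ denotes convergence in law.

**Organization of the paper:** Sec. II describes the model, Sec. III states the results, and Sec. IV gives the counterexample. Sec. V concludes. The proofs are in Appendices A–D.

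## II. Problem formulation

### A. Basic Noise Model

The centered pooling matrix $A\in\{-1,1\}^{n\times p}$ has i.i.d. Rademacher entries, and $2\le n<p$. The signal $\beta^*$ has at most $s$ non-zero entries. The noise is $\eta\sim\mathcal N(0,\sigma^2I_n)$, with $\sigma>0$ known.

### B. Model Mismatch Errors

The pools are actually prepared according to an unknown matrix $\hat A$, which differs from $A$ by some bit-flips. This produces the model mismatch error (MME) vector $\delta^*=(\hat A-A)\beta^*$ and the measurements

$$y=A\beta^*+\delta^*+\eta. \tag{1}$$

We use only that $\delta^*$ has at most $r$ non-zero entries and that $\eta$ is independent of $(A,\delta^*)$. In particular, $\delta^*$ may depend on $A$. All parameters may vary with $n$, and $s+r\ge1$. Put

$$\varepsilon_n\triangleq\frac{(s+r)\log p}{\sqrt n}.$$

The two hypotheses of [2, Theorem 4] are

$$\textbf{(H1)}\quad \varepsilon_n\to0,\qquad\qquad \textbf{(H2)}\quad n\log n=o(p).$$

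We assume throughout that $\varepsilon_n\le1/32$. Under (H1) this holds for all large $n$.

## III. Debiasing the Robust Lasso

We first recall the estimators of [2]. Set $t_1\triangleq4\sqrt{\log p}$ and $t_2\triangleq4\sqrt{\log n}$. The robust Lasso estimate $(\hat\beta,\hat\delta)$ is any minimizer of

$$\frac1{2n}\|y-A\beta-\delta\|_2^2+\lambda_1\|\beta\|_1+\lambda_2\|\delta\|_1,\qquad \lambda_1=\frac{\sigma t_1}{\sqrt n},\quad\lambda_2=\frac{\sigma t_2}{n}. \tag{2}$$

**Algorithm 1 (Design of $W$, from [2]).** Minimize $\|W\|_F^2$ over $W\in\mathbb R^{n\times p}$ subject to

$$
\begin{aligned}
\mathsf{C0}:&\quad \|w_{.j}\|_2^2\le n\quad\text{for all } j\in[p],\\
\mathsf{C1}:&\quad \left|I_p-\tfrac1nW^\top A\right|_\infty\le\mu_1\triangleq\sqrt{8(\log p)/n},\\
\mathsf{C2}:&\quad \left|\tfrac1p\left(I_n-\tfrac1nAW^\top\right)A\right|_\infty\le\mu_2\triangleq2\sqrt{\log(2np)/(np)}+1/n,\\
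\mathsf{C3}:&\quad \left|\tfrac1pAW^\top-I_n\right|_\infty\le\mu_3\triangleq\sqrt{8(\log n)/p}.
\end{aligned}
$$

If no matrix is feasible, return $W=A$.

With $M\triangleq I_n-\frac1nAW^\top$, the debiased estimates are

$$\hat\beta_W\triangleq\hat\beta+\tfrac1nW^\top(y-A\hat\beta-\hat\delta),\qquad \hat\delta_W\triangleq y-A\hat\beta_W=\hat\delta+M(y-A\hat\beta-\hat\delta). \tag{3}$$

Let $\Sigma_\beta\triangleq\frac{\sigma^2}{n}W^\top W$ and $\Sigma_\delta\triangleq\sigma^2MM^\top$, and define

$$T_{G,j}\triangleq\frac{\sqrt n\,(\hat\beta_{Wj}-\beta^*_j)}{\sqrt{\Sigma_{\beta_{jj}}}},\qquad T_{H,i}\triangleq\frac{\hat\delta_{Wi}-\delta^*_i}{\sqrt{\Sigma_{\delta_{ii}}}}. \tag{4}$$

Theorem 4 of [2] asserts that, under (H1) and (H2), both statistics tend in law to $\mathcal N(0,1)$ for each fixed $j$ and $i$.

Our bounds are deterministic on the event $\mathcal E$ on which both of the following hold:

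- **(E1)** The matrix $A$, used in place of $W$, satisfies $\mathsf{C0}$–$\mathsf{C3}$.
- **(E2)** $\|A^\top\eta\|_\infty/\sqrt n\le\sigma t_1/2$ and $\|\eta\|_\infty\le\sigma t_2/2$.

**Lemma 1.** $P(\mathcal E)\ge1-5/n$. ∎

### A. Bounds on the Robust Lasso Estimate

Write $u\triangleq\hat\beta-\beta^*$ and $v\triangleq\hat\delta-\delta^*$. The quantity that controls the analysis is

$$\Delta\triangleq t_1\|u\|_1+\frac{t_2}{\sqrt n}\|v\|_1. \tag{5}$$

**Theorem 1 (Robust Lasso Bounds).** On $\mathcal E$, the following hold.

1. $\Delta\le192\,\sigma\varepsilon_n$.
2. If $\hat\delta_i\ne0$, then $\min\{|v_i|,|\delta_i^*|\}\ge2\sigma\sqrt{\log n}-\Delta$. ∎

**Remarks on Theorem 1:**

1. Coherence arguments only reach sparsity of order about $\sqrt n$. This costs nothing here, since (H1) already imposes that restriction.
2. The weights in (5) let us use that the columns of $I_n$ have coherence only $1/\sqrt n$ with those of $A/\sqrt n$. This compensates for their smaller penalty, so no logarithmic factor is lost when $\log p\gg\log n$.

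### B. A note on the Weight Matrix

**Lemma 2 (cf. [12], [13]).** If (E1) holds, Algorithm 1 returns $W=cA$, where $c\triangleq1-\mu_3\in[7/8,1)$. ∎

### C. Debiasing in the Presence of MMEs

**Theorem 2 (ODrlt-Bias and Variance).** On $\mathcal E$,

$$\left\|\sqrt n(\hat\beta_W-\beta^*)-\tfrac1{\sqrt n}W^\top\eta\right\|_\infty\le216\,\sigma\varepsilon_n, \tag{6}$$

$$\left\|\tfrac np\left(\hat\delta_W-\delta^*-M\eta\right)-v\right\|_\infty\le192\,\sigma\varepsilon_n. \tag{7}$$

Moreover, $\Sigma_{\beta_{jj}}=c^2\sigma^2$ for all $j$, and $\gamma_i\triangleq\frac{n}{p\sigma}\sqrt{\Sigma_{\delta_{ii}}}$ satisfies

$$|\gamma_i-1|\le\frac np+\sqrt{\frac{8n\log n}{p}}\qquad\text{for all } i. \tag{8}$$

∎

**Theorem 3 (ODrlt-Distribution).** Assume (H1), and fix $j\in[p]$ and $i\in[n]$.

1. $T_{G,j}\xrightarrow{\mathcal L}\mathcal N(0,1)$.
2. Assume also (H2). Then $T_{H,i}\xrightarrow{\mathcal L}\mathcal N(0,1)$ if and only if $\delta^*_i/\sigma\to0$ in probability. Moreover, whenever $\delta_i^*/\sigma=O_P(1)$,
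$$T_{H,i}=Z_i-\delta^*_i/\sigma+o_P(1), \tag{9}$$
where $Z_i\sim\mathcal N(0,1)$ is independent of $\delta^*_i$.
3. Whatever the size of $\delta_i^*$, the estimate $\tilde\delta\triangleq y-A\hat\beta$ satisfies $(\tilde\delta_i-\delta^*_i)/\sigma\xrightarrow{\mathcal L}\mathcal N(0,1)$. ∎

**Remarks on Theorem 3:**

1. The test statistics of [2] equal $T_{G,j}$ and $T_{H,i}$ under the null hypotheses $\beta_j^*=0$ and $\delta^*_i=0$, respectively. Both tests therefore have the asymptotic level claimed there.
2. What fails is the confidence interval around $\hat\delta_{Wi}$ at a corrupted pool. Result (3) supplies a valid interval, which under (H2) is also shorter by a factor asymptotic to $p/n$.
3. The proofs apply unchanged with $c=1$. The same conclusions thus hold for $W=A$, the setting of [2, Theorem 5].

## IV. A Counterexample with One Bit-flip

Take $\sigma=1$, $p=n^2$ and $\beta^*=(1,0,\dots,0)^\top$, and obtain $\hat A$ by flipping the entry $a_{11}$. Then $\delta_1^*=-2a_{11}$ and $s=r=1$, so (H1) and (H2) hold. By (9),

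$$T_{H,1}\xrightarrow{\mathcal L}\tfrac12\mathcal N(-2,1)+\tfrac12\mathcal N(2,1).$$

This mixture has variance $5$, which contradicts Result (2) of [2, Theorem 4].

The discrepancy comes from Result (2) of [2, Theorem 1], which claims that $\|v\|_1\le24\sigma r\sqrt{\log n}/n$ with high probability. Its derivation takes the restricted eigenvalue of $I_n$ to be $1$. In the normalization $\frac1n\|Bx\|_2^2\ge\gamma\|x\|_2^2$ used there, that value is $1/n$. In the present example, our Theorem 1 gives $\hat\delta_1=0$, and hence $\|v\|_1\ge2$, with probability tending to one.

The same bound enters the proof of Result (1) of [2, Theorem 4]. Our argument does not use it, and so also closes that gap.

## V. Conclusion

The limiting behavior of both ODrlt estimates follows from the Lasso optimality conditions, the closed form of $W$, and a scalar tail bound. The estimate of $\beta^*$ is asymptotically normal as claimed in [2]. The claim for $\delta^*$ holds exactly at pools whose error is negligible, while $y-A\hat\beta$ is valid at all pools.

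Two directions remain:

1. We have treated the setting of [2, Theorem 4], namely Rademacher designs and Gaussian noise. The extensions to bounded designs and sub-Gaussian noise discussed in [2] are not covered here.
2. It would be useful to compare the tests based on $\tilde\delta$ and $\hat\delta_W$ at practical sample sizes.

## Appendix A: Overview of Proofs of Theoretical Results

Appendix B proves Theorem 1. Appendix C proves Lemma 2 and Theorems 2 and 3. Appendix D proves Lemma 1 and depends on nothing else in the paper.

Dividing $y,\beta^*,\delta^*,\eta$ by $\sigma$ divides every estimate by $\sigma$ and leaves (4) unchanged. **We therefore take $\sigma=1$.** The assumptions $2\le n<p$ and $\varepsilon_n\le1/32$ force $n\ge1024$, and they give

$$1\le t_2\le t_1,\qquad \mu_3\le\mu_1\le\frac{t_1}{\sqrt n}\le\frac18,\qquad \mu_3\le\frac{t_2}{\sqrt n},\qquad n\mu_2\le1+2\sqrt{3\log p}\le t_1. \tag{10}$$

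## Appendix B: Proof of the Theorem on Robust Lasso

Put $X\triangleq(A/\sqrt n\mid I_n)$ and $\theta\triangleq(\sqrt n\beta,\delta)$. Let $\tau_l=t_1$ for $l\le p$ and $\tau_l=t_2$ for $l>p$. Then $y=X\theta^*+\eta$, and $n$ times the objective (2) equals

$$\tfrac12\|y-X\theta\|_2^2+\sum_l\tau_l|\theta_l|.$$

Let $h\triangleq\hat\theta-\theta^*=(\sqrt n\,u,v)$ and $g\triangleq X^\top Xh$. Note that $\sum_l\tau_l|h_l|=\sqrt n\,\Delta$. We need two facts about $g$.

First, $X^\top X$ has unit diagonal. An off-diagonal entry in its $l$th column is $0$, or $\pm1/\sqrt n$, or (only when $l\le p$) an off-diagonal entry of $A^\top A/n$. By (E1) and (10), each is at most $\tau_l/\sqrt n$ in absolute value. Hence

$$\|g-h\|_\infty\le\Delta. \tag{11}$$

Second, the optimality conditions say that $(X^\top(y-X\hat\theta))_l=\tau_lz_l$, where $|z_l|\le1$ and $z_l\hat\theta_l=|\hat\theta_l|$. The left side equals $(X^\top\eta)_l-g_l$, so (E2) gives

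$$|g_l+\tau_lz_l|\le\tfrac12\tau_l,\qquad\text{and in particular}\qquad|g_l|\le\tfrac32\tau_l. \tag{12}$$

**Result (1):** Let $S$ be the support of $\theta^*$, so that $|S|\le s+r$. For $l\notin S$ we have $h_l=\hat\theta_l$, and (12) gives $h_lg_l\le-\frac12\tau_l|h_l|$. Therefore

$$0\le\|Xh\|_2^2=h^\top g\le\frac32\sum_{l\in S}\tau_l|h_l|-\frac12\sum_{l\notin S}\tau_l|h_l|=2\sum_{l\in S}\tau_l|h_l|-\frac{\sqrt n}{2}\Delta.$$

Since $4(s+r)t_1/\sqrt n\le16\varepsilon_n\le\frac12$, it follows that

$$\Delta\le\frac{4(s+r)t_1}{\sqrt n}\|h\|_\infty\le\frac12\|h\|_\infty. \tag{13}$$

By (11)–(13), $\|h\|_\infty\le\|g\|_\infty+\Delta\le\frac32t_1+\frac12\|h\|_\infty$, so $\|h\|_\infty\le3t_1$. Substituting this in (13) yields $\Delta\le12(s+r)t_1^2/\sqrt n=192\,\varepsilon_n$.

**Result (2):** Suppose $\hat\delta_i\ne0$, so that $z\triangleq z_{p+i}$ is the sign of $\hat\delta_i$. By (11) and (12),

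$$-zv_i\ge-zg_{p+i}-\Delta\ge t_2/2-\Delta.$$

The left side is at most $|v_i|$. It also equals $z\delta_i^*-|\hat\delta_i|$, so it is at most $|\delta^*_i|$. ∎

## Appendix C: Proofs of Theorems and Lemmas on Debiased Lasso

### A. Proof of Lemma 2

By (10), $c\in[7/8,1)$. We first check that $cA$ is feasible. The constraints $\mathsf{C0}$ and $\mathsf{C2}$ are convex. They hold at $A$ by (E1), and at $0$ because $1/p\le\mu_2$, so they hold at $cA$. In $\mathsf{C1}$ and $\mathsf{C3}$, replacing $W=A$ by $W=cA$ multiplies the off-diagonal entries by $c$ and gives the diagonal entries absolute value $\mu_3\le\mu_1$. These constraints therefore hold as well.

Now let $V$ be any feasible matrix. The diagonal of $\mathsf{C3}$ gives $\operatorname{tr}(AV^\top)\ge cnp$. Since $\|A\|_F^2=np$,

$$\|V\|_F^2=\|V-cA\|_F^2+2c\operatorname{tr}(AV^\top)-c^2np\ge\|V-cA\|_F^2+\|cA\|_F^2.$$

Thus $cA$ is the unique minimizer. ∎

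### B. Proof of Theorem 2

The residual in (3) is $y-A\hat\beta-\hat\delta=\eta-Xh=\eta-Au-v$.

**Proof of (6):** Since $W=cA$, for each $j\in[p]$ we have

$$\sqrt n(\hat\beta_{Wj}-\beta_j^*)-\tfrac1{\sqrt n}w_{.j}^\top\eta=h_j-cg_j=(h_j-g_j)+\mu_3g_j.$$

By (10)–(12) and Theorem 1, the absolute value of this expression is at most $\Delta+\frac32t_1^2/\sqrt n\le216\,\varepsilon_n$.

**Proof of (7):** From (3), $\hat\delta_W-\delta^*-M\eta=-MAu+\frac1nAW^\top v$. Hence

$$\tfrac np\left(\hat\delta_W-\delta^*-M\eta\right)-v=-n\left(\tfrac1pMA\right)u+\left(\tfrac1pAW^\top-I_n\right)v.$$

By $\mathsf{C2}$, $\mathsf{C3}$ and (10), the sup-norm of the right side is at most $n\mu_2\|u\|_1+\mu_3\|v\|_1\le\Delta\le192\,\varepsilon_n$.

**Variances:** The identity $\Sigma_{\beta_{jj}}=c^2$ follows from $W=cA$. The number $\gamma_i$ is the Euclidean norm of the $i$th row of

$$\tfrac npM=-I_n+\tfrac npI_n-\left(\tfrac1pAW^\top-I_n\right).$$

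By $\mathsf{C3}$, each row of the last matrix has norm at most $\sqrt n\,\mu_3$. The triangle inequality gives (8). ∎

### C. Proof of Theorem 3

By Lemma 1, $P(\mathcal E)\to1$.

**Result (1):** On $\mathcal E$, Lemma 2 and Theorem 2 give

$$\left|T_{G,j}-a_{.j}^\top\eta/\sqrt n\right|\le216\,\varepsilon_n/c\to0.$$

The variable $a_{.j}^\top\eta/\sqrt n$ is exactly $\mathcal N(0,1)$, so the result follows from Slutsky's theorem.

**Result (2):** Let $Z_i\triangleq m_{i.}\eta/\|m_{i.}\|_2$, with $Z_i\triangleq\eta_i$ if $m_{i.}=0$. As $M$ is a function of $A$, the variable $Z_i$ is $\mathcal N(0,1)$ conditionally on $(A,\delta^*)$. It is therefore independent of $\delta_i^*$. By (7), (8) and (H2),

$$T_{H,i}=Z_i+(1+o_P(1))\,v_i+o_P(1). \tag{14}$$

Suppose that $\delta^*_i=O_P(1)$ or that $T_{H,i}=O_P(1)$. In the second case, (14) shows that $v_i=O_P(1)$. In both cases, then, $\min\{|v_i|,|\delta_i^*|\}=O_P(1)$, and Result (2) of Theorem 1 forces $P(\hat\delta_i\ne0)\to0$. So $v_i=-\delta^*_i$ with probability tending to one, and both quantities are $O_P(1)$. Now (14) becomes (9). By independence, for every real $x$,

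$$E\,e^{\sqrt{-1}\,xT_{H,i}}=e^{-x^2/2}\;E\,e^{-\sqrt{-1}\,x\delta^*_i}+o(1). \tag{15}$$

Each side of the claimed equivalence implies one of the two cases above, and hence implies (15). Given (15), Lévy's continuity theorem shows that $T_{H,i}\xrightarrow{\mathcal L}\mathcal N(0,1)$ exactly when the characteristic function of $\delta_i^*$ tends pointwise to $1$. This is equivalent to $\delta^*_i\to0$ in probability.

**Result (3):** We have $\tilde\delta_i-\delta_i^*=\eta_i-a_{i.}u$, and on $\mathcal E$, $|a_{i.}u|\le\|u\|_1\le\Delta\le192\,\varepsilon_n\to0$. ∎

## Appendix D: Lemma on properties of Rademacher $A$

**Proof of Lemma 1:** If $Y$ is $\mathcal N(0,m)$, or a sum of at most $m$ independent Rademacher variables, then

$$P(|Y|>x\sqrt m)\le2e^{-x^2/2}\qquad(x>0). \tag{16}$$

These are the Gaussian tail bound and Hoeffding's inequality [14], respectively.

For $W=A$, the constraint $\mathsf{C0}$ holds with equality, and the diagonal entries in $\mathsf{C1}$ and $\mathsf{C3}$ vanish. Each off-diagonal entry of $A^\top A$ is a sum of $n$ independent signs. Taking $x^2=8\log p$ in (16) and summing over at most $p^2/2$ pairs, we see that $\mathsf{C1}$ fails with probability at most $p^{-2}$. Exchanging rows and columns, $\mathsf{C3}$ fails with probability at most $n^{-2}$.

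For $\mathsf{C2}$, separate the terms with $l=j$ or $k=i$ in $(AA^\top A)_{ij}=\sum_{k,l}a_{il}a_{kl}a_{kj}$. This gives

$$(AA^\top A-nA)_{ij}=(p-1)a_{ij}+\sum_{k\ne i,\;l\ne j}a_{il}a_{kl}a_{kj}.$$

Conditionally on row $i$ and column $j$, the last sum consists of fewer than $np$ independent signs. Apply (16) with $m=np$ and $x^2=4\log(2np)$, and divide by $np$. A union bound over the $np$ entries shows that $\mathsf{C2}$ fails with probability at most $1/(2np)$.

Finally, every coordinate of $A^\top\eta/\sqrt n$ and of $\eta$ is $\mathcal N(0,1)$. Taking $x=t_1/2$ and $x=t_2/2$ respectively shows that (E2) fails with probability at most $2/p+2/n$. These failure probabilities sum to at most $5/n$. ∎
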